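# Sharp Asymptotics for Optimal Idling in the GI/GI/N+GI Queue

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a many-server queue with abandonment costs and a convex utilization cost, Zhong, Ward and Puha identified the limit of the optimal cost. We determine the next term in two regimes. If the fluid solution leaves demand unserved and inter-arrival times have all moments, then capping the number of busy servers is optimal up to an error smaller than every power of $1/N$. The second regime is that of an underloaded system in which serving all demand is strictly profitable. There we assume a smooth cost with positive curvature, a service density, all inter-arrival and service moments, and a continuous patience distribution $F(x)\sim cx^\beta$ near zero. For $\beta<2$ the next term is an explicit multiple of $1/N$, attained without idling. For $\beta>2$ it is a multiple of $N^{-2\beta/(\beta+2)}$ given by a Schrödinger eigenvalue, and it is attained by deliberately maintaining a queue.

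## 1. Introduction

When utilization is costly, it can pay to let servers idle while customers wait. Zhan and Ward [16] showed this for the $M/M/N+M$ queue, and Zhong, Ward and Puha [17] extended it to the $GI/GI/N+GI$ queue. Theorems 1 and 2 in [17] state that random thinning of arrivals, followed by non-idling service, asymptotically attains the value of a fluid control problem, and that no Markov head-of-the-line (HL) policy does better in the limit. These theorems require densities and conditions on hazard rates. When the optimal utilization is one, the service hazard rate must also be non-increasing, because the proof uses the long-time analysis of the fluid model in [2].

Many policies share the same limiting cost, so a fluid result cannot rank them. Our purpose is to find the gap between the optimal cost and the fluid value, together with policies that attain it. Let $\rho$ be the limiting load, $b_*$ the optimal fluid utilization, $g$ the utilization cost and $F$ the patience distribution. For the summary below, suppose that service times have a density, that inter-arrival and service times have all moments, and that $g$ is smooth with $g''>0$. The last three rows also assume that serving a customer is strictly cheaper at the margin than losing one, and that $F$ is continuous with $F(x)\sim cx^\beta$ as $x\downarrow0$.

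| Regime | Optimal gap | Attained by |
|---|---|---|
| $0<b_*<\min\{1,\rho\}$ | $\frac12g''(b_*)\operatorname{dist}(Nb_*,\mathbb Z)^2N^{-2}+o(N^{-2})$ | a cap on busy servers |
| $b_*=1<\rho$ | smaller than every power of $1/N$ | non-idling |
| $b_*=\rho<1$, $\beta<2$ | $\sim$ explicit constant $\times\,N^{-1}$ | non-idling |
| $b_*=\rho<1$, $\beta=2$ | of order $N^{-1}$ | non-idling, in order of magnitude |
| $b_*=\rho<1$, $\beta>2$ | $\sim$ explicit constant $\times\,N^{-2\beta/(\beta+2)}$ | a policy that maintains a queue |

In the first and last rows, the policy of [17] has a gap of order at least $1/N$, which exceeds the optimal gap by a power of $N$. The last row includes Erlang patience times with three or more phases. It lies in a regime where [17] anticipates that non-idling is optimal. The reason idling helps is that short waits are almost free when $\beta>2$, so a queue can absorb fluctuations that would otherwise reach the servers.

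We also obtain fluid optimality assuming only finite means. For service times with a density, we prove that resting after every service is fluid optimal, a question left open in [17].

Several earlier ideas enter our analysis. Fluid models were shown to be very accurate in overload in [3], for Poisson arrivals and exponential service. The inverse-square trade-off between a convex cost and the backlog of a single queue goes back at least to [4]. Its recent treatment in [13] views the excess cost as a divergence between the stationary law and its shift. Related work includes Brownian drift control [1] and variance reduction through deadline scheduling [12]. The link between minimal Fisher information and Dirichlet eigenvalues is classical in statistics [6]. On the technical side, we use sample-path comparisons in the spirit of [5], the always-busy renewal servers of [8], convolution equations as in [14], and a residual-time correction in the spirit of [7].

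**Notation.** For a distribution function $H$ we write $\bar H=1-H$. The $L^m$ norm of a random variable is $\|\cdot\|_m$. Processes vanish at negative times, and $(\gamma*Y)(t)=\int Y(t-x)\gamma(dx)$ for a measure or distribution function $\gamma$. For a counting process $Y$, let $Y(s,t]=Y(t)-Y(s)$ and
$$Y_H(t)=\int_0^t\bar H(t-s)\,dY(s)=\int Y(t-x,t]\,H(dx).$$
Constants $C,c>0$ may change from line to line. They may depend on fixed parameters, such as $m$, but not on $N$, on time or on the policy. A sequence is *negligible*, written $O(N^{-\infty})$, if it is $O(N^{-m})$ for every $m$.

## 2. The Model and Admissible Policy Class

**The Model.** There are $N$ servers, and the system starts empty. Customer $i$ arrives at time $A_i$, where $A_{i+1}-A_i=u_i/\lambda^N$ and the $u_i$ are i.i.d. with mean one. The variable $\lambda^NA_1$ has the corresponding stationary-excess law, so the arrival counting process $E$ has stationary increments. Service times $S_i$ have distribution $G$ and finite mean $1/\mu$. Patience times $P_i$ have distribution $F$ and finite mean $1/\theta$.

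These variables are positive and independent, and the laws of $u_i,S_i,P_i$ do not depend on $N$. We assume that $\lambda^N/N\to\lambda\in(0,\infty)$, and set
$$n=\lambda^N/\mu,\qquad \rho_N=n/N,\qquad \rho=\lambda/\mu .$$
A customer still waiting at time $A_i+P_i$ abandons, before any decision made at that instant.

**The Admissible Policy Class.**

**Definition 1 (Admissible Policies).** An admissible policy may, at any time, reject a waiting customer or assign one to a free server. Service is not interrupted. Decisions depend measurably on independent randomization and on the history of arrivals, service completions and expirations of patience times.

Let $Q$ and $B$ be the numbers of customers waiting and in service, and let $X=Q+B$. Let $K$ count service starts, and let $R$ count abandonments and rejections, so that $K=E-Q-R$. We use two consequences of Definition 1.

* **(N1)** Let $\tau_j$ be the time of the $j$th service start and $S_{(j)}$ the length of that service. Let $\mathcal G_j$ be generated by the arrivals, the patience times, the randomization and $S_{(1)},\dots,S_{(j)}$. Then $\tau_j$ is $\mathcal G_{j-1}$-measurable, and $S_{(j)}$ has law $G$ and is independent of $\mathcal G_{j-1}$. (If $\tau_j=\infty$, use an independent copy.) Given the history up to time $t$, the service times of customers who have not started service by $t$ are i.i.d. with law $G$.
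* **(N2)** Let $V_i\in[0,\infty]$ be the time customer $i$ would spend in queue if $P_i$ were replaced by $\infty$. Then $P_i$ is independent of $(A_i,V_i)$. The customer waits for $V_i\wedge P_i$, and abandons exactly when $P_i\le V_i$.

## 3. The Control Problem

Each lost customer costs $a>0$. The utilization cost $g:[0,1]\to[0,\infty)$ is continuous, convex and non-decreasing. Following [17], the cost of a policy $\pi$ is
$$\mathcal C^N(\pi)=\limsup_{T\to\infty}\frac1T\,\mathbb E\left[\frac{aR(T)}N+\int_0^Tg\Big(\frac{B(t)}N\Big)dt\right].\tag{1}$$
Let $\mathcal C^N_{\rm opt}$ be the infimum of (1) over all admissible policies.

**Remark 1.** Definition 1 covers the policies of [17], including thinning. Starting empty loses nothing. A policy with another initial state can be imitated by simulating its initial customers and aligning the first arrivals. Conversely, a policy can wait for initial customers to leave. These changes affect an almost surely finite time interval, and by (9) below the cost is the time average of a bounded function.

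## 4. The Fluid Control Problem and Its Refinement

Put
$$f_N(b)=a\mu(\rho_N-b)+g(b),\qquad \Phi_N=\min_{0\le b\le1\wedge\rho_N}f_N(b).\tag{2}$$
Define $f$ in the same way with $\rho$ in place of $\rho_N$. The fluid control problem of [17] is to minimize $f$ on $[0,1\wedge\rho]$. Fix a minimizer $b_*$. Our object of study is the gap
$$\Delta^N=\mathcal C^N_{\rm opt}-\Phi_N .$$
The following assumptions are imposed only where stated.

**Assumption 1.** $G$ has a density, and $u_1$ and $S_1$ have finite moments of all orders.

In that case we write $c_a^2=\operatorname{Var}u_1$ and $\sigma^2=c_a^2+\mu^2\operatorname{Var}S_1>0$. For $p\in(0,1]$, let
$$\zeta_p=1+p(c_a^2-1)\,\mu\int_0^\infty\bar G(x)^2dx>0 .$$
This is the familiar asymptotic peakedness [15] of the $p$-thinned arrival process.

**Assumption 2.** $\rho<1$, the function $g$ is twice continuously differentiable near $\rho$, $g''(\rho)>0$, and $\kappa:=a\mu-g'(\rho)>0$.

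Under Assumption 2, $b_*=\rho$, and $\Phi_N=g(\rho_N)$ for large $N$.

**Assumption 3.** $F$ is continuous and positive on $(0,\infty)$. For some $\beta\in(2,\infty]$, $F(tx)/F(t)\to x^\beta$ as $t\downarrow0$, for every positive $x\ne1$.

Here $x^\infty$ means $0$ for $x\le1$ and $\infty$ for $x>1$. Lognormal patience times have $\beta=\infty$.

Under Assumptions 1–3, there is a unique $w_N>0$ such that
$$\varepsilon_N:=\kappa\rho F(w_N)=\frac{g''(\rho)\,\sigma^4}{2(N\mu w_N)^2}.\tag{3}$$
At waiting times of order $w_N$, abandonment and fluctuations in utilization have comparable costs. The refined control problem is
$$\Lambda_\beta=\inf\left\{\int_0^\infty\big(\psi'(x)^2+x^\beta\psi(x)^2\big)dx:\ \psi\in H_0^1(0,\infty),\ \int_0^\infty\psi^2=1\right\}.\tag{4}$$
The function $\psi^2$ plays the role of the density of the scaled queue length. The value $\Lambda_\beta$ is the lowest Dirichlet eigenvalue of $-d^2/dx^2+x^\beta$ on $(0,\infty)$, and $\Lambda_\infty=\pi^2$.

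## 5. The Proposed Policies

All three policies below serve in order of arrival and reject nobody.

**Definition 2 (The Cap and Rest Policies).** Let $k_N$ minimize $f_N(k/N)$ over $k\in\{\lfloor Nb_*\rfloor,\lceil Nb_*\rceil\}$. The policy $\pi^N_{\rm cap}$ uses $k_N$ servers in a non-idling fashion. For $b_*>0$, the policy $\pi^N_{\rm rest}$, suggested in [17], uses all servers. Each server rests for $(1-b_*)/(b_*\mu)$ time units after every service and is otherwise non-idling.

For the third policy, suppose Assumptions 1–3 hold. Fix $I=[\ell_1,\ell_2]\subset(0,\infty)$ with $\ell_1<\ell_2$, and with $\ell_2<1$ if $\beta=\infty$. Let $\Lambda(I)$ and $\psi\geq0$ be the lowest Dirichlet eigenvalue and eigenfunction of $-d^2/dx^2+x^\beta$ on $I$. Compactly supported functions suffice in (4), so $\inf_I\Lambda(I)=\Lambda_\beta$.

Let $L=\lambda^Nw_N$ and $M=(L/\sqrt N)^{1/4}$. Define
$$h_M=-\frac{\psi'}{\sqrt{\psi^2+(\psi'/M)^2}}\quad\text{on }I,\tag{5}$$
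with $h_M=-M$ to the left of $I$ and $h_M=M$ to its right. For integers $x\ge0$, set
$$\phi(x)=\min\left\{x,\ \Big\lfloor n+\frac{\sigma^2}{\mu w_N}\,h_M\Big(\frac{x-n}L\Big)\Big\rfloor\right\}.\tag{6}$$

**Definition 3 (The Ticket Policy).** Under $\pi^N_I$, every arrival receives a ticket, which stays in line even if its owner abandons. Tickets are called in order. If the owner is present, the server serves the owner. Otherwise the server takes a break whose length is sampled from $G$. The ticket leaves when the service or break ends. When $x$ tickets are in the system, exactly $\phi(x)$ of them are with servers.

By Lemma 7 below, for large $N$ we have $0\le\phi\le N$, and all increments of $\phi$ are $0$ or $1$. The rule can therefore be followed without interrupting service, by calling at most one ticket whenever a ticket arrives or leaves.

We may take the break for ticket $i$ to be $S_i$. The tickets then form a controlled queue without losses that does not depend on the patience times. We call it the *ticket system*.

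## 6. Asymptotic Optimality

**Theorem 1 (Fluid Optimality).** For every $N$, $\mathcal C^N_{\rm opt}\ge\Phi_N$. Moreover, $\mathcal C^N(\pi^N_{\rm cap})\to f(b_*)=\lim_N\Phi_N$. If $G$ has a density and $b_*>0$, then also $\mathcal C^N(\pi^N_{\rm rest})\to f(b_*)$.

**Theorem 2 (Some Demand Is Left Unserved).** Suppose that $b_*<\rho$ and that $u_1$ has finite moments of all orders. Then
$$f_N(k_N/N)\le\mathcal C^N_{\rm opt}\le\mathcal C^N(\pi^N_{\rm cap})\le f_N(k_N/N)+O(N^{-\infty}).$$
If $u_1$ has a finite exponential moment, the error is $O(e^{-cN})$.

**Theorem 3 (All Demand Is Served).** Suppose that Assumptions 1 and 2 hold.

(a) If $F(x)/x^2\to\infty$ as $x\downarrow0$, then
$$\Delta^N\sim\frac{g''(\rho)\,\rho\,\zeta_1}{2N},$$
and the non-idling policy attains this asymptotic gap.

(b) If $\liminf_{x\downarrow0}F(x)/x^2>0$, then $c/N\le\Delta^N\le C/N$ for large $N$.

(c) If Assumption 3 holds, then
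$$\Delta^N\sim\Lambda_\beta\,\varepsilon_N .$$
For each $I$, $\limsup_N(\mathcal C^N(\pi_I^N)-\Phi_N)/\varepsilon_N\le\Lambda(I)$. Hence ticket policies with slowly expanding intervals attain the optimal asymptotic gap.

In (c), if $F(x)\sim c_0x^\beta$ with $\beta<\infty$, then (3) gives
$$\Delta^N\sim\Lambda_\beta\,(\kappa\rho c_0)^{\frac2{\beta+2}}\left(\frac{g''(\rho)\sigma^4}{2\mu^2}\right)^{\frac\beta{\beta+2}}N^{-\frac{2\beta}{\beta+2}} .\tag{7}$$
For lognormal patience times, $\Delta^N=N^{-2+o(1)}$. The first row of the table in Section 1 follows from Theorem 2 by Taylor expansion at $b_*$.

For comparison, let $\pi^N_*$ be the policy of [17]. It admits each arrival with probability $p=b_*/\rho$ and is non-idling.

**Proposition 1 (The Cost of Thinning).** Suppose that Assumption 1 holds, $0<b_*<1$, and $g$ is twice continuously differentiable near $b_*$. Then
$$\mathcal C^N(\pi_*^N)=f_N(p\rho_N)+\frac{g''(b_*)\,b_*\,\zeta_p}{2N}+o(1/N).$$

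Since $f_N(p\rho_N)\ge\Phi_N$ for large $N$, the gap of $\pi^N_*$ is at least $c/N$ whenever $g''(b_*)>0$.

**Remark 2.** We do not identify the constant in Theorem 3(b). When $b_*=\rho$ and either $\rho=1$ or $\kappa=0$, we prove only Theorem 1 about the optimal cost. The rest and ticket policies may start a service when a break ends, which the formal policy class of [17] excludes. All our lower bounds apply to that class.

## 7. Preliminary Results

The lemmas in this section are proved in the Appendix. For a horizon $T$, write
$$\langle Y\rangle=\frac1T\int_0^T\mathbb EY(t)\,dt,\qquad r=\frac{\mathbb ER(T)}T .$$
Let $\mathsf P$ be the probability corresponding to $\langle\cdot\rangle$, under which time is uniform on $[0,T]$. For a distribution $H$ on $(0,\infty)$ and $Y\ge0$,
$$K_H=E_H-Q+H*Q-R_H,\qquad \langle H*Y\rangle\le\langle Y\rangle,\qquad \langle R_H\rangle\le r\int_0^\infty\bar H .\tag{8}$$

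**Flow Balance and Idleness.**

**Lemma 1.** Under any admissible policy, for $m\ge2$ and $t\ge0$,
$$\|K(t,t+1]\|_m\le CN,\qquad \|B(t)-K_G(t)\|_m\le C\sqrt N,\qquad\|Q(t)\|_2\le CN .$$
The first two bounds also hold in the ticket system. Under any admissible policy, $\mathbb EK(T)/T$ and $\lambda^N-r$ both equal $\mu\langle B\rangle+o(1)$ as $T\to\infty$. The errors are at most $CN/T$ if $\mathbb ES_1^2<\infty$. Consequently,
$$\mathcal C^N(\pi)=\limsup_{T\to\infty}\langle f_N(B/N)\rangle .\tag{9}$$

**Lemma 2.** Fix $\delta>0$. Let $Y_1$ count the renewals in $(0,\delta]$ of $k$ independent stationary renewal processes with interval law $G$. Independently, let $Y_2$ count the arrivals in $(0,\delta]$ whose patience exceeds $2\delta$. In the non-idling HL queue with $k$ servers,
$$\limsup_{T\to\infty}\langle k-B\rangle\le\frac{\mathbb E(Y_1-Y_2)^+}{\mu\delta}.$$

**Lemma 3.** Let $H_1,H_2$ be distributions on $(0,\infty)$ with finite means $m_1,m_2$, and let $H_1$ have a density. There is a finite signed measure $\gamma$ on $[0,\infty)$, of total mass $m_2/m_1$, such that $Y_{H_2}=\gamma*Y_{H_1}$ for every counting process $Y$.

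**Fluctuation Estimates.** For the rest of this section, Assumption 1 holds. We choose the time unit so that $\mu=1$, and thus $n=\lambda^N$. Let $G_e(dx)=\bar G(x)dx$, let $s_e$ be its mean, and let $\gamma$ be given by Lemma 3 for $(H_1,H_2)=(G,G_e)$. Choose $t_N\ge1$ such that
$$\int_{t_N}^\infty(\bar G+\bar G_e)+|\gamma|(t_N,\infty)\le1/N .$$

Given policies $\pi^N$, we always use a horizon $T=T_N\ge e^Nt_N$ for which $\langle f_N(B/N)\rangle$ is within $e^{-N}$ of $\mathcal C^N(\pi^N)$. In particular, $\mathsf P(t\le2t_N)$ is negligible.

Suppose $\rho<1$ and $g$ is twice continuously differentiable near $\rho$. Put $\kappa_N=a-g'(\rho_N)$ and
$$D_N(b)=g(b)-g(\rho_N)-g'(\rho_N)(b-\rho_N)\ge0.$$
Lemma 1 then gives
$$\mathcal C^N(\pi^N)-g(\rho_N)=\frac{\kappa_Nr}N+\langle D_N(B/N)\rangle+O(e^{-N}).\tag{10}$$

Let $W(t)$ be the total remaining service time of all customers present, and $U(t)$ that of the customers in service. Define
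$$J(t)=n(A_{E(t)+1}-t),\qquad Z=W-J-ns_e .$$

**Lemma 4.** Let $m\ge2$. The following hold under any admissible policy, and (a)–(c) also hold in the ticket system.

(a) $\|E(t,t+x]-nx\|_m\le C(1+\sqrt{nx})$ and $\|J(t)\|_m\le C$.

(b) $\|U(t)-K_{G_e}(t)\|_m\le C\sqrt N$ and $\big\|(W-U-Q)(t)/\sqrt{1+Q(t)}\big\|_m\le C$.

(c) $X-n=\xi+G*Q-R_G$, where $\|\xi(t)\|_m\le CN$ for all $t$ and $\|\xi(t)\|_m\le C\sqrt N$ for $t\ge t_N$.

(d) $\langle|Z-G_e*Q|\rangle\le C(\sqrt N+r)$.

**Lemma 5.** Let $B^\infty(t)=\#\{i:A_i\le t<A_i+S_i\}$. Then $\langle|B^\infty-n|^m\rangle\le CN^{m/2}$ for $m\geq2$, and $\langle(B^\infty-n)^2\rangle/n\to\zeta_1$. Under any admissible policy, $\langle|B-B^\infty|\rangle\le2\langle Q\rangle+r$.

Customer averages are denoted by $\mathsf A[\varphi(V)]=(nT)^{-1}\mathbb E\sum_{i\le E(T)}\varphi(V_i)$. This defines a probability law for $V$. Let $\tilde V=V\wedge(1+1/\theta)$.

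**Lemma 6.** Under any admissible policy, $\mathsf A[F(V)]\le r/n+C/T$. For $x\in[0,1]$,
$$\langle(Q-nx)^+\rangle\le n\,\mathsf A[(\tilde V-x)^+]+C\sqrt N\,1_{\{x>0\}} .$$

**The Workload at Scale $L$.** Now suppose Assumptions 1–3 hold. Write $w=w_N$, so that $L=nw$, and define
$$z=\frac ZL,\qquad q=\frac QL,\qquad y=\frac{X-n}L,\qquad v=\frac{w(B-n)}{\sigma^2}.$$
Given $I$, fix $\ell_3>\ell_2$, with $\ell_3<1$ if $\beta=\infty$. Let $\Upsilon(x)=(x^+\wedge\ell_3)^\beta$, which is identically zero if $\beta=\infty$. For a function $h$, let $\|h\|_*=\|h\|_\infty+\|h'\|_\infty+\operatorname{Lip}(h')$.

**Lemma 7.** We have $w\to0$, and the following hold for large $N$.

(a) $M\ge N^c$, and $F(wx)\ge cx^2F(w)$ for $1\le x\le(1+1/\theta)/w$.

(b) $0\le h_M'\le CM^2$, $\|h_M\|_*\le CM^3$, and $h_M'-h_M^2+\Upsilon\le\Lambda(I)+CM^{-2}$ on $\mathbb R$.

(c) The second entry of the minimum in (6) lies within $\sqrt N$ of $n$, and the increments of $\phi$ are $0$ or $1$.

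Since $w\to0$, (3) shows that negligible terms are $o(\varepsilon_N)$.

**Lemma 8.** In the ticket system, $|z-q|+|y-q|\le M^{-3}(1+q)$ outside an event of negligible $\mathsf P$-probability.

**Lemma 9.** (a) If $\|h\|_*<\infty$, then under any admissible policy
$$\langle2vh(z)-h'(z)\rangle\le C\|h\|_*(L^{-1}+r).$$
The same holds in the ticket system, with $r=0$, if $h\ge0$ on $[N,\infty)$.

(b) Fix $\epsilon>0$ and a smooth $h$ such that $h'$ is supported in $[x_1,x_2]$ and $h(x_2)\ge0$. In the ticket system,
$$\langle vh(z)\rangle\le C\,\mathsf P(x_1-\epsilon\le z\le x_2+\epsilon)+O(N^{-\infty}).$$

## 8. Proofs of Main Results

*Proof of Theorem 1.* By Lemma 1, every limit point of $\langle B\rangle/N$ as $T\to\infty$ lies in $[0,1\wedge\rho_N]$. As in [17], the lower bound now follows from Jensen's inequality, applied to (9).

Under the cap policy, monotonicity of $g$ gives
$$f_N(B/N)\le f_N(k_N/N)+a\mu(k_N-B)/N .\tag{11}$$
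In Lemma 2 with $k=k_N$, the law of large numbers gives $Y_1/N\to b_*\mu\delta$ and $Y_2/N\to\lambda\delta\bar F(2\delta)$ in $L^1$. Since $b_*\le\rho$,
$$\limsup_N\limsup_T\langle k_N-B\rangle/N\le\rho F(2\delta).$$
Letting $\delta\downarrow0$ proves the claim for $\pi^N_{\rm cap}$.

Under the rest policy, let $B^\sharp$ count the servers that are serving or resting. This is the number of busy servers in a non-idling queue whose service law $G^\sharp$ is a shift of $G$ with mean $1/(b_*\mu)$. Since $b_*\mu\le\lambda$, the preceding argument gives $\limsup_T\langle N-B^\sharp\rangle=o(N)$.

By Lemma 3, $K_G=\gamma^\sharp*K_{G^\sharp}$ for a finite signed measure $\gamma^\sharp$ of mass $b_*$. Applying Lemma 1 to both $B$ and $B^\sharp$ yields
$$\limsup_T\langle|B-b_*N|\rangle\le C\sqrt N+C\limsup_T\langle N-B^\sharp\rangle=o(N).$$
The claim follows from (9) and the continuity of $g$. ∎

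*Proof of Theorem 2.* Since $b_*<\rho$, convexity implies that $b_*$ minimizes $f$, and hence $f_N$, on all of $[0,1]$. Therefore $k_N$ minimizes $f_N(k/N)$ over all integers $0\le k\le N$, and (9) gives the lower bound.

For the upper bound, choose $\delta,x_1,x_2>0$ such that
$$b_*\mu\delta<x_1<x_2\bar F(2\delta),\qquad x_2<\lambda\delta.$$
Then
$$\mathbb E(Y_1-Y_2)^+\le\mathbb E(Y_1-x_1N)^++x_1N\,\mathbb P(Y_2<x_1N).$$
A renewal count on a bounded interval has a finite exponential moment, so the first term is $O(e^{-cN})$. A binomial tail bound gives $\mathbb P(Y_2<x_1N)\le\mathbb P(E(\delta)<x_2N)+O(e^{-cN})$. Finally,
$$\mathbb P(E(\delta)<x_2N)\le\mathbb P\big(\lambda^NA_1+u_1+\dots+u_{\lceil x_2N\rceil}>\lambda^N\delta\big).$$
This is negligible if $u_1$ has all moments, and exponentially small if $u_1$ has an exponential moment. Lemma 2 and (11) complete the proof. ∎

In the remaining proofs $\mu=1$, and horizons are chosen as in Section 7.

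*Proof of Proposition 1.* The admitted arrivals form a stationary renewal process with rate $p\lambda^N$, all moments, and squared coefficient of variation $1+p(c_a^2-1)$. Rejections cost $a(1-p)\rho_N$. It therefore suffices to treat $p=1$ and $\rho<1$.

Choose $\epsilon>0$ with $n+3\epsilon N\le N$ for large $N$. Since $Q=(X-N)^+$, Lemma 4(c) gives
$$Q\le G*Q-\min\{G*Q,\epsilon N\}+(\xi-\epsilon N)^+ .$$
Averaging and using (8) shows that $\langle\min\{G*Q,\epsilon N\}\rangle$ is negligible. This average is at least
$$\langle G*1_{\{Q>0\}}\rangle\ge\mathsf P(Q>0)-1/T.$$
Thus $\mathsf P(Q>0)$ is negligible. By Lemma 1 and the Cauchy–Schwarz inequality, so is $\langle Q\rangle$. By Lemma 4(c), so is $\mathsf P(X>n+2\epsilon N)$.

Let $\delta=\epsilon/2$. An arrival in $(t,t+\delta]$ can be lost only if $X(t)+E(t,t+\delta]>N$. Hence
$$\delta r\le\big\langle E(t,t+\delta]\,1_{\{X(t)+E(t,t+\delta]>N\}}\big\rangle+n\delta^2/T,$$
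which is negligible by Lemma 4(a).

Lemma 5 now shows that $B=B^\infty$ and $|B-n|\le N^{2/3}$ outside a negligible event. Taylor expansion gives $N\langle D_N(B/N)\rangle\to g''(\rho)\rho\zeta_1/2$, and (10) proves the claim. ∎

*Proof of Theorem 3(a) and (b).* The upper bounds follow from Proposition 1 with $p=1$. For the lower bounds, take policies within $e^{-N}$ of optimal. By (10), $r\le CN\Delta^N+o(1)$, which is bounded.

Suppose that $F(x)\ge\vartheta x^2$ on $[0,x_0]$. Lemma 6 and the Cauchy–Schwarz inequality give
$$\langle Q\rangle\le n\,\mathsf A[\tilde V]\le n\sqrt{\mathsf A[F(V)]/\vartheta}+\frac{Cn\,\mathsf A[F(V)]}{F(x_0)}\le\sqrt{nr/\vartheta}+O(1).\tag{12}$$
In case (a), $\vartheta$ can be arbitrarily large. Hence $\langle Q\rangle=o(\sqrt N)$, and $\langle|B-B^\infty|\rangle=o(\sqrt N)$ by Lemma 5.

For fixed $\ell>0$, convexity and Taylor expansion give
$$ND_N(B/N)\ge\big(\tfrac12g''(\rho)-o(1)\big)\min\{(B-n)^2/N,\ell^2\}.$$
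The function $x\mapsto x^2\wedge\ell^2$ is Lipschitz, so replacing $B$ by $B^\infty$ changes the average of the right side by $o(1)$. The fourth-moment bound in Lemma 5 allows us to let $\ell\to\infty$. We obtain
$$\liminf_NN\Delta^N\ge g''(\rho)\rho\zeta_1/2 ,\tag{13}$$
which proves (a).

In case (b), suppose that $N\Delta^N\to0$ along a subsequence. Then $r\to0$ along it, and (12) again gives $\langle Q\rangle=o(\sqrt N)$. So (13) holds along that subsequence, a contradiction. ∎

*Proof of the lower bound in Theorem 3(c).* Consider policies $\pi^N$ and a subsequence along which $(\mathcal C^N(\pi^N)-\Phi_N)/\varepsilon_N$ has a finite limit $\Gamma$. We must show that $\Gamma\ge\Lambda_\beta$. By (10), (3) and Lemma 6,
$$r\le CN\varepsilon_N\le CN/L^2\to0,\qquad \mathsf A[F(V)]\le CF(w).$$

*Step 1: the abandonment cost.* By Lemma 7(a), $\tilde V/w$ has a bounded second moment under $\mathsf A$. Lemma 4(d) gives $\langle|z-G_e*q|\rangle\to0$. For fixed $x\ge0$, Jensen's inequality, (8) and Lemma 6 then yield
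$$\langle(z-x)^+\rangle\le\langle(q-x)^+\rangle+o(1)\le\mathsf A[(\tilde V/w-x)^+]+o(1).$$
Also $\langle z^-\rangle\to0$. Pass to a further subsequence along which $z\Rightarrow z_\infty\ge0$ under $\mathsf P$ and $\tilde V/w\Rightarrow V_\infty$ under $\mathsf A$. By uniform integrability of $\tilde V/w$,
$$\mathbb E(z_\infty-x)^+\le\mathbb E(V_\infty-x)^+\qquad\text{for all }x\ge0.$$
It follows that $\mathbb Ez_\infty^\beta\le\mathbb EV_\infty^\beta$. Indeed, for finite $\beta$ we integrate against $\beta(\beta-1)x^{\beta-2}dx$, and for $\beta=\infty$ we take $x=1$.

Since $F$ is monotone, Assumption 3 gives $\liminf F(wx_N)/F(w)\ge x^\beta$ whenever $x_N\to x$. Fatou's lemma therefore shows that
$$\liminf\frac{\kappa_Nr}{N\varepsilon_N}\ge\liminf\frac{\mathsf A[F(\tilde V)]}{F(w)}\ge\mathbb Ez_\infty^\beta .\tag{14}$$

*Step 2: the utilization cost.* By convexity and Taylor expansion, as $N\to\infty$ and $s\to0$,
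$$\sup_{b\in[0,1]}\{s(b-\rho_N)-D_N(b)\}=(1+o(1))\frac{s^2}{2g''(\rho)}.$$
Fix $h\in C_c^\infty(\mathbb R)$ and take $s=g''(\rho)\sigma^2h(z)/(Nw)$. Using (3), we obtain
$$D_N(B/N)\ge\varepsilon_N\big(2vh(z)-(1+o(1))h(z)^2\big).$$
Lemma 9(a) now gives
$$\liminf\frac{\langle D_N(B/N)\rangle}{\varepsilon_N}\ge\mathbb E\big[h'(z_\infty)-h(z_\infty)^2\big].\tag{15}$$

*Step 3: the variational problem.* We use the following result [11, Chapter 4, Theorem 4.2]. For a probability law $\nu$ on $\mathbb R$, let $\mathcal I(\nu)$ be the supremum of $(\int h'd\nu)^2/\int h^2d\nu$ over $h\in C_c^1$ with $\int h^2d\nu>0$. If $\mathcal I(\nu)<\infty$, then $\nu$ has an absolutely continuous density $\varphi$, and $\mathcal I(\nu)=\int\varphi'^2/\varphi$.

Let $\nu$ be the law of $z_\infty$. After optimizing over scalar multiples of $h$ and approximating $C^1_c$ functions by smooth ones, (15) gives the lower bound $\mathcal I(\nu)/4$. In particular, $\mathcal I(\nu)<\infty$.

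Approximating by $\sqrt{\varphi+\epsilon}$ shows that $\sqrt\varphi\in H^1(\mathbb R)$ and $\int((\sqrt\varphi)')^2\le\mathcal I(\nu)/4$. Since $z_\infty\ge0$, this function vanishes on $(-\infty,0]$, so it is feasible in (4). Combining (10), (14) and (15) gives $\Gamma\ge\Lambda_\beta$. ∎

*Proof of the upper bound in Theorem 3(c).* Fix $I$. Throughout this proof, $B,Q,z,q,y,v$ and the waiting times $V_i$ refer to the ticket system. By (6),
$$v\le h_M(y)\ \text{ always},\qquad v\ge h_M(y)-w/\sigma^2\ \text{ if }Q>0.\tag{16}$$
Also $|v|\le CN$, so negligible events contribute negligibly to averages of $v$ and $v^2$.

*Step 1: confinement.* Fix $x$ and $\epsilon>0$ with $x+\epsilon<\ell_1$. Take a smooth $h$ with values in $[-1,0]$, equal to $-1$ on $(-\infty,x]$ and to $0$ on $[x+\epsilon,\infty)$. When the bound in Lemma 8 holds and $N$ is large, $z\le x+\epsilon$ implies $y<\ell_1$, and hence $v\le-M$. Lemma 9(b) gives
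$$\mathsf P(z\le x)\le CM^{-1}\,\mathsf P(z\le x+2\epsilon)+O(N^{-\infty}).$$
By taking $\epsilon$ small, we can iterate this inequality any fixed number of times. Since $M\ge N^c$, the probability $\mathsf P(z\le x)$ is negligible for every $x<\ell_1$.

Similarly, if $x-\epsilon>\ell_2$, take $h$ increasing from $0$ to $1$ on $[x-\epsilon,x]$. When the bound in Lemma 8 holds, $z\ge x-\epsilon$ implies $y>\ell_2$ and $Q>0$, and hence $v\ge M-1$. The same iteration shows that $\mathsf P(z\ge x)$ is negligible for every $x>\ell_2$.

Thus, outside a negligible event,
$$\ell_1/2\le q<(\ell_2+\ell_3)/2,\qquad|z-q|+|y-q|\le CM^{-3},\qquad|B-n|\le\sqrt N .\tag{17}$$

*Step 2: verification.* On the event (17), Lemma 7(b) and (16) give $|v-h_M(z)|\le C/M+w/\sigma^2\to0$. Write
$$v^2=2vh_M(z)-h_M(z)^2+(v-h_M(z))^2 .$$
Since $M^3/L\to0$, Lemmas 9(a) and 7(b) yield
$$\langle v^2+\Upsilon(z)\rangle\le\langle h_M'(z)-h_M(z)^2+\Upsilon(z)\rangle+o(1)\le\Lambda(I)+o(1).\tag{18}$$

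*Step 3: abandonments.* Fix $x,\epsilon>0$, and put
$$E_1(t)=E(t-(x+\epsilon)w,\,t],\qquad E_2(t)=E(t-(x+2\epsilon)w,\,t-(x+\epsilon)w].$$
A ticket with $V_i>(x+2\epsilon)w$ is counted by $E_2$ for $\epsilon w$ time units. During that time it is still waiting, so $Q\ge E_1$ because tickets are called in order. Therefore, for large $N$,
$$\mathsf A(V>(x+2\epsilon)w)\le\frac{\langle E_21_{\{Q\ge E_1\}}\rangle}{\epsilon L}+\frac1T\le(1+\epsilon)\,\mathsf P(q\ge x)+O(N^{-\infty}).\tag{19}$$
The last step uses Lemma 4(a), by which $E_1\ge xL$ and $E_2\le(1+\epsilon)\epsilon L$ outside a negligible event.

By (17) and (19), $\mathsf A(V>\ell_3w)$ is negligible. By monotonicity and Assumption 3, $F(wx)/F(w)\to\Upsilon(x)$ uniformly on $[0,\ell_3]$. Integrating (19) against $d\Upsilon$, with bounded convergence for the error, gives
$$\mathsf A[\Upsilon(V/w)]\le(1+\epsilon)\langle\Upsilon(q+2\epsilon)\rangle+o(1).$$
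Since $\Upsilon$ is bounded and Lipschitz and $\epsilon$ is arbitrary, we conclude that
$$\mathsf A[F(V)]\le F(w)\big(\langle\Upsilon(z)\rangle+o(1)\big).\tag{20}$$

*Step 4: the actual cost.* Let $B^0$ count the servers on a break, so that $B-B^0$ servers are actually busy. Both $\langle B^0\rangle$ and the actual loss rate are at most $n\mathsf A[F(V)]=O(N\varepsilon_N)$.

Fix a small $\delta>0$. A ticket counted by $B^0$ has $V_i>\ell_3w$ or $P_i\le\ell_3w$. The average number of tickets of the first kind with servers is at most $n\mathsf A(V>\ell_3w)$, which is negligible. Given the ticket system, the number of the second kind is binomial with parameters $B\le N$ and $F(\ell_3w)\to0$. Hence $\mathsf P(B^0>\delta N)$ is negligible.

When (17) holds and $B^0\le\delta N$,
$$D_N\big((B-B^0)/N\big)\le D_N(B/N)+C\delta B^0/N=(1+o(1))\,\varepsilon_Nv^2+C\delta B^0/N .$$
Apply (10) to the actual system. Together with (3), (18) and (20), it gives
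$$\frac{\mathcal C^N(\pi^N_I)-\Phi_N}{\varepsilon_N}\le\Lambda(I)+C\delta+o(1).$$
Let $\delta\downarrow0$. Since $\inf_I\Lambda(I)=\Lambda_\beta$, a diagonal choice of intervals completes the proof. ∎

## Appendix. Proofs of Lemmas

We use Rosenthal's inequality [10, Theorem 2.12]: for martingale differences $d_j$ with filtration $(\mathcal F_j)$ and $m\ge2$,
$$\mathbb E\Big|\sum_jd_j\Big|^m\le C\,\mathbb E\Big(\sum_j\mathbb E[d_j^2\mid\mathcal F_{j-1}]\Big)^{m/2}+C\sum_j\mathbb E|d_j|^m .$$
We also use the elementary renewal bound $\|E(t,t+x]\|_m\le C(1+\lambda^Nx)$.

*Proof of Lemma 1.* Choose $\delta>0$ with $\bar G(\delta)>0$. At most $N$ of the services that start in $(t,t+\delta]$ last longer than $\delta$. Since $K(t)$ is a $(\mathcal G_j)$-stopping time, $K(t,t+\delta]$ is dominated by a sum of $N+1$ independent geometric variables. This proves the first bound. It also shows that, for non-increasing $\varphi\ge0$,
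$$\Big\|\int_0^t\varphi(t-s)\,dK(s)\Big\|_m\le CN\sum_{0\le l\le t}\varphi(l).\tag{21}$$

By (N1), $B(t)-K_G(t)$ is the sum of the martingale differences
$$1_{\{\tau_j\le t\}}\big(1_{\{S_{(j)}>t-\tau_j\}}-\bar G(t-\tau_j)\big).$$
Their conditional absolute moments of order at least two are bounded by $1_{\{\tau_j\le t\}}\bar G(t-\tau_j)$. Rosenthal's inequality and (21) give the second bound. Neither argument involves patience times, so both apply to the ticket system.

Next, $Q(t)\le\#\{i:A_i\le t<A_i+P_i\}$. Given the arrivals, this count has mean $E_F(t)$ and variance at most $E_F(t)$. Minkowski's inequality gives $\|E_F(t)\|_2\le CN$, which proves the third bound.

Finally, with $\varphi(x)=\mu\,\mathbb E(S_1-x)^+$, (N1) gives
$$\mathbb EK(T)-\mu\,\mathbb E\int_0^TB\,dt=\mathbb E\int_0^T\varphi(T-s)\,dK(s).$$
By (21), this is $o(T)$, and it is at most $CN$ if $\mathbb ES_1^2<\infty$. The remaining claims follow from $K=E-Q-R$. ∎

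*Proof of Lemma 2.* We construct a comparison system with the same arrivals and patience times. Give each of the $k$ servers an independent stationary renewal clock with interval law $G$. When its clock rings in $(l\delta,(l+1)\delta]$, the server takes the earliest waiting customer who arrived in $((l-1)\delta,l\delta]$, if there is one. That service lasts until the next ring.

In each interval, either every ring is used, or every customer from the preceding interval with patience above $2\delta$ is taken. So the comparison system has at least $(\lfloor T/\delta\rfloor-1)\,\mathbb E\min\{Y_1,Y_2\}$ expected service starts by time $T$.

Let $\tau'_j$, $i'_j$ and $S'_j$ be the start time, customer index and length of its $j$th service. The indices $i'_j$ increase. Whether a ring is used is decided before the next clock interval is drawn. Hence the $S'_j$ are i.i.d. with law $G$, independently of arrivals and patience times. We may therefore use $S'_j$ as the $j$th service time in the non-idling queue, extending the sequence by independent copies if necessary.

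Let $\tau_j$ and $i_j$ be the start times and indices in the non-idling queue, with $\tau_0=i_0=0$. Let $s_j$ be the first $t\ge\tau_{j-1}$ at which fewer than $k$ of the numbers $\tau_l+S'_l$, $l<j$, exceed $t$. Then
$$i_j=\min\{i>i_{j-1}:A_i+P_i>s_j\},\qquad\tau_j=\max\{s_j,A_{i_j}\}.$$

Suppose that $\tau_l\le\tau_l'$ and $i_l\le i_l'$ for all $l<j$. A server is free at time $\tau'_j$ in the comparison system, so $s_j\le\tau_j'$. Moreover, $i'_j>i_{j-1}$ and $A_{i'_j}+P_{i'_j}>\tau'_j\ge s_j$. Thus $i_j\le i'_j$ and $\tau_j\le\tau'_j$.

By induction, the non-idling queue has at least as many service starts by every time. Lemma 1 and $\mathbb EY_1=k\mu\delta$ give the result. ∎

*Proof of Lemma 3.* Hats denote Laplace transforms. The Paley–Wiener theorem [9, Chapter 2, Theorem 4.1] states that if $\varphi\in L^1[0,\infty)$ and $1+\hat\varphi$ has no zero in $\{\operatorname{Re}s\ge0\}$, then $1/(1+\hat\varphi)=1+\hat\chi$ for some $\chi\in L^1[0,\infty)$.

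The finite signed measure $\nu_j=\delta_0-H_j(dx)+\bar H_j(x)dx$ has transform $(1+s)\widehat{\bar H}_j(s)$. Since $H_1$ has a density, $\nu_1$ is $\delta_0$ plus an $L^1$ function. Its transform equals $m_1$ at $s=0$. It has no other zero in the closed right half-plane, because $|\int e^{-sx}H_1(dx)|<1$ there for $s\neq0$.

So $\nu_1$ has a finite convolution inverse. Let $\gamma$ be the convolution of this inverse with $\nu_2$. Then $\gamma$ has mass $m_2/m_1$, and $\bar H_2(t)=\int_{[0,t]}\bar H_1(t-x)\gamma(dx)$ for almost every $t$. By right-continuity, this holds for every $t\ge0$. Integrating against $dY$ proves the lemma. ∎

*Proof of Lemma 4.* (a) We have
$$E(t)-nt=\sum_{i\le E(t)}(1-u_i)+J(t)-J(0).\tag{22}$$
The variable $J(t)$ has the stationary-excess law of $u_1$, which has all moments. The event $\{i\le E(t)\}$ is determined by $A_1,u_1,\dots,u_{i-1}$. Rosenthal's inequality and stationarity of the increments give (a). By Minkowski's inequality it follows that, for $H\in\{G,G_e\}$,
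$$\Big\|E_H(t)-n\int_0^\infty\bar H\Big\|_m\le C\sqrt N+n\int_t^\infty\bar H .\tag{23}$$

(b) Since $\mathbb E(S_1-x)^+=\bar G_e(x)$, the variable $U(t)-K_{G_e}(t)$ is a sum of $(\mathcal G_j)$-martingale differences. Their conditional absolute moments of orders $2$ and $m$ are at most $C1_{\{\tau_j\le t\}}\varphi(t-\tau_j)$, where $\varphi(x)=\mathbb E[(1+S_1)^m;S_1>x]$. This function is non-increasing and integrable, so (21) and Rosenthal's inequality give the first bound. By (N1), $W-U-Q$ is conditionally a sum of $Q$ independent copies of $S_1-1$. This gives the second.

(c) By (8), the identity holds with $\xi=(B-K_G)+(E_G-n)$. Apply Lemma 1 and (23).

(d) By (8),
$$Z-G_e*Q=(W-U-Q)+(U-K_{G_e})+(E_{G_e}-ns_e)-R_{G_e}-J .$$
Apply (a), (b), (8), (23) and $\mathbb EQ(t)\le CN$. ∎

*Proof of Lemma 5.* Given the arrivals, $B^\infty(t)$ is a sum of independent indicators with total mean $E_G(t)$. The moment bound follows from Rosenthal's inequality and (23).

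The expected conditional variance is $n\int_0^tG\bar G$. By (22),
$$E_G(t)-n\int_0^t\bar G=\sum_{i\le E(t)}\bar G(t-A_i)(1-u_i)+\int\big(J(t)-J((t-x)^+)\big)G(dx).$$
The sum has second moment $nc_a^2\int_0^t\bar G^2$, and the last term is bounded in $L^2$. Hence $\mathbb E(B^\infty(t)-n)^2/n\to\zeta_1$ uniformly over $t\ge t_N$.

For the comparison, consider each customer's contribution to $\int_0^T|B-B^\infty|dt$. A customer not lost by time $T$ contributes at most twice the time spent waiting in $[0,T]$. A lost customer contributes at most $S_i$. Take expectations and use (N1). ∎

*Proof of Lemma 6.* By (N2), $nT\mathsf A[F(V)]$ is the expected number of arrivals in $[0,T]$ who eventually abandon. This is at most $\mathbb E[R(T)+Q(T)]$, which gives the first claim.

At time $t$, at least $(Q(t)-E(t-x,t])^+$ waiting customers arrived by time $t-x$. Hence
$$\int_0^T(Q(t)-E(t-x,t])^+dt\le\sum_{i\le E(T)}(V_i\wedge P_i-x)^+ .$$
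Given $(A_i,V_i)$, the $i$th summand has mean at most $(V_i-x)^+\wedge\theta^{-1}\le(\tilde V_i-x)^+$. For $x>0$, use Lemma 4(a) to replace $E(t-x,t]$ by $nx$. ∎

*Proof of Lemma 7.* By (3), $w^2F(w)$ is a constant multiple of $N^{-2}$. Since $F>0$ on $(0,\infty)$, we have $w\to0$.

(a) Fix $\beta'\in(2,\beta)$. For small $x$, $F(2x)\ge2^{\beta'}F(x)$. Iteration and monotonicity give
$$F(x')/F(x)\ge c(x'/x)^{\beta'}\qquad\text{for }0<x\le x'\le1+1/\theta.$$
This proves the second claim. It also gives $F(w)\le Cw^{\beta'}$, so $L\ge cN^{\beta'/(\beta'+2)}$. This exponent exceeds $1/2$, which proves the first claim.

(b) The eigenfunction is smooth on $I$ and positive in its interior. It satisfies $\psi''=(\Upsilon-\Lambda)\psi$ with $\Lambda=\Lambda(I)$, and $\psi'(\ell_1)>0>\psi'(\ell_2)$. Let $d=\sqrt{\psi^2+(\psi'/M)^2}$. Set $s=\psi/d$ on $I$ and $s=0$ elsewhere, so that $s^2=1-h_M^2/M^2$. Differentiation gives, on $I$,
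$$h_M'=\frac{\psi\,\big(\psi'^2+(\Lambda-\Upsilon)\psi^2\big)}{d^3}=sh_M^2+(\Lambda-\Upsilon)s^3 .\tag{24}$$
This vanishes at the endpoints of $I$, so the last expression equals $h'_M$ on all of $\mathbb R$.

The function $\psi'^2+(\Lambda-\Upsilon)\psi^2$ has derivative $-\Upsilon'\psi^2\le0$ and is positive at $\ell_2$. Hence $0\le h_M'\le CM^2$. On $I$,
$$s'=-h_M+h_Ms^2\big(1+(\Upsilon-\Lambda)/M^2\big).$$
So $s$ is $CM$-Lipschitz, and (24) gives $\operatorname{Lip}(h_M')\le CM^3$. Finally, using $1-s^3\le3(1-s)$ and $1-s\le h_M^2/M^2$,
$$h_M'-h_M^2+\Upsilon\le\Lambda+(1-s)(3\Upsilon-h_M^2)\le\Lambda+\frac{h_M^2(3\Upsilon-h_M^2)^+}{M^2}\le\Lambda+\frac C{M^2}.$$

(c) We have $\sigma^2M/w\le C\sqrt N/M^3$. The expression inside the floor in (6) has slope between $0$ and $CM^2/(wL)\le CM^{-6}$. Both claims follow. ∎

*Proof of Lemma 8.* By Lemma 7(c),
$$\min\{X-n,-\sqrt N\}\le B-n\le\sqrt N.$$
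Since $R=0$, Lemma 4(c) gives $X-n\ge\xi$. Hence $\|B(t)-n\|_m\le C\sqrt N$ for $t\ge t_N$. By Lemma 1, the same bound holds for $K_G(t)-n$. For all $t$, $\|K_G(t)-n\|_m\le CN$.

Since $K_{G_e}=\gamma*K_G$ and $\gamma$ has mass $s_e$, for $t\ge2t_N$ we obtain
$$\|K_{G_e}(t)-ns_e\|_m\le C\sqrt N+CN|\gamma|(t_N,\infty)\le C\sqrt N .$$
Now use Lemma 4(a) and (b), Markov's inequality and $M\ge N^c$. Outside a negligible event,
$$|B-n|+|U-ns_e|+J\le\tfrac12M\sqrt N,\qquad|W-U-Q|\le\tfrac12M\sqrt{1+Q}\le\tfrac12M\sqrt N(1+q).$$
The lemma follows because $L=M^4\sqrt N$, $L(y-q)=B-n$ and
$$L(z-q)=(W-U-Q)+(U-ns_e)-J.\qquad∎$$

*Proof of Lemma 9.* Between jumps, $z$ has derivative $(n-B)/L=-\sigma^2nv/L^2$. At time $A_i$ it jumps by $(S_i-u_i)/L$, and $(S_i,u_i)$ is independent of $(A_i,z(A_i-))$. When customer $i$ is lost, $z$ jumps by $-S_i/L$. By (N1), the expected work lost by time $T$ is $rT$.

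Let $\Psi'=h$ and $\eta(x)=\mathbb E\Psi(x+(S_1-u_1)/L)-\Psi(x)$. Then
$$\mathbb E[\Psi(z(T))-\Psi(z(0))]\le-\frac{\sigma^2nT}{L^2}\langle vh(z)\rangle+\mathbb E\sum_{i\le E(T)}\eta(z(A_i-))+\frac{\|h\|_\infty rT}L .$$
The left side is at least $-CN\|h\|_\infty$. Under an admissible policy, this holds because $\mathbb E|Z(t)|\le CN$ by Lemma 1 and (21). In the ticket system, it holds because $h\ge0$ on $[N,\infty)$ and $Z\ge-J-ns_e$.

Let $z^\circ(t)=z(A_i-)$ for $t\in[A_i,A_{i+1})$, and let $z^\circ=z$ before $A_1$. Since $n(A_{i+1}-A_i)=u_i$ has mean one and is independent of $(A_i,z(A_i-))$,
$$\mathbb E\sum_{i\le E(T)}\eta(z(A_i-))=nT\langle\eta(z^\circ)\rangle+O(\|\eta\|_\infty).$$
Consequently,
$$2\langle vh(z)\rangle\le\frac{2L^2}{\sigma^2}\langle\eta(z^\circ)\rangle+C\|h\|_*(rw+N^2/T).\tag{25}$$

For $t\in[A_i,A_{i+1})$, the quantity $L|z(t)-z^\circ(t)|$ is at most $C(S_i+u_i)$ plus the work lost during $[A_i,t]$. Moreover, with $S_0=u_0=0$,
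$$\langle(S_{E(t)}+u_{E(t)})^m\rangle\le\mathbb E[u_1(S_1+u_1)^m]<\infty .\tag{26}$$

(a) Since $S_1-u_1$ has mean zero and variance $\sigma^2$, Taylor's formula gives $|2L^2\eta/\sigma^2-h'|\le C\|h\|_*/L$. On $\{u_{E(t)}<n\}$, the lost work just mentioned is at most the work lost in $(t-1,t]$, whose average is at most $r$. By (26), the complementary event has probability at most $C/n$. Therefore
$$\langle|h'(z)-h'(z^\circ)|\rangle\le C\|h\|_*(1+r)/L,$$
and (25) proves (a).

(b) Let $I_\epsilon=[x_1-\epsilon/2,x_2+\epsilon/2]$. Taylor's formula gives
$$L^2|\eta(x)|\le C1_{I_\epsilon}(x)+C\,\mathbb E\big[(S_1-u_1)^2;|S_1-u_1|>\epsilon L/2\big].$$
The last term is negligible. No work is lost in the ticket system, so (26) shows that $\mathsf P(|z-z^\circ|>\epsilon/2)$ is negligible. Substituting into (25) proves (b). ∎
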